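\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}[1]{\mathbb P\left[#1\right]}
\newcommand{\R}{\mathbb R}
\newcommand{\states}{\mathbb S}
\newcommand{\actions}{\mathbb A}
\newcommand{\G}{\mathbb G}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dG}{d_{\G}}
\newcommand{\vb}{\hat v^{\pi_b}}
\newcommand{\va}{\hat v^{\pi_a}}

\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Multi-CALF Revisited: A Short Proof of the Goal-Reaching Guarantees
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the uniform goal-reaching theorem for Multi-CALF, the policy combination algorithm of Malaniya et al. One inequality, obtained by a backward induction with two cases, yields the overshoot bound, the reaching time and its distribution. The assumptions and the confidence level are the original ones. The printed statement needs one correction: its distribution formula can fail at index zero, and we determine exactly when it does. We also show that the reaching time cannot in general be built from the algorithm's switching variables alone, as it is in the original argument.
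\end{abstract}

\section{INTRODUCTION}

A policy trained by reinforcement learning may collect high rewards and still offer no assurance of reaching a target region. One remedy is to pair it with a second policy that does. This is the idea behind the Critic as Lyapunov Function (CALF) method \cite{calf}.

Multi-CALF, due to Malaniya, Bolychev, Yaremenko, Krasnaya and Osinenko \cite{multicalf}, lets a \emph{base policy} interrupt an \emph{alternative policy} with summable probabilities. The alternative policy obeys a decay estimate with probability at least $1-\eps$. The main result, \cite[Theorem~2]{multicalf}, asserts uniform bounds on overshoot and reaching time for the combined policy, with the same probability.

The difficulty lies in keeping that probability. Every interruption restarts the alternative policy and exposes it to a new risk of failure, and the last restart is not a stopping time. The argument in \cite{multicalf} charges the risk only once, without justification. So does the five-proposition proof for the companion algorithm CALF-Wrapper \cite{wrapper}. An analogous statement for a training-time scheme appears in \cite{agency}. The journal version of CALF-Wrapper \cite{journal} obtains its uniform results under different hypotheses, namely a decay estimate in expectation or almost surely. We know of no earlier complete proof of the Multi-CALF theorem for $\eps>0$.

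We observe that an early excursion gives the uninterrupted policy a second attempt, and that this gain pays for the interruptions. The paper contributes:
\begin{itemize}
\item A derivation of all three claims from one inequality, with no counting of restarts. The Borel--Cantelli lemma and Sontag's factorization of $\KL$ functions, both used in \cite{multicalf,wrapper}, are not needed.
\item The exact condition under which the printed distribution formula holds at index zero.
\item An example showing that the reaching time chosen in \cite{multicalf} does not work in general, so that the gap above cannot be closed while keeping that choice.
\end{itemize}

Several ingredients are borrowed. The spatial bound after a base action and the comparison with a summable majorant come from \cite{multicalf,wrapper}. Restricting to the event that switching has ended by a fixed time appears in \cite{journal}. Restarting at a first exit is a standard use of the strong Markov property. The last step uses the classical distributional transform \cite{transform} and a rearrangement of quantiles of the kind familiar from extremal couplings \cite{sums}; it is written out in full.

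\section{PROBLEM STATEMENT}

We recall the parts of the setting of \cite{multicalf} that the theorems involve. Rewards play no role in them.

\subsection{Markov Decision Process}

States lie in a finite-dimensional Banach space $\states$ and actions in a compact space $\actions$. Action $a$ in state $s$ produces a next state $S'\sim p(\bullet\mid s,a)$ with
\begin{equation}\label{eq:step}
\|S'\|\le \bar p(s,a)\quad\text{almost surely},
\end{equation}
where $\bar p:\states\times\actions\to\R_{\ge0}$ is upper semicontinuous.

\subsection{Policies and Value Functions}

The base policy $\pi_b$ and the alternative policy $\pi_a$ are stationary, so each of them generates a time-homogeneous Markov chain. They come with value estimates $\vb,\va:\states\to\R$. We say that $\vb$ has \emph{bounded superlevel sets} if $\{s:\vb(s)\ge c\}$ is bounded for every value $c$ that $\vb$ takes.

\subsection{Goal Set and Goal Reaching Property}

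Fix a compact neighborhood $\G$ of the origin, and let $\dG(s)$ be the distance from $s$ to $\G$. Note that $\dG(s)\le\|s\|$. Fix also $\eps\in[0,1)$.

\begin{dfn}\label{dfn:basic}
A policy is \emph{$\eps$-improbable goal reaching} if, from every initial state, its trajectory $(X_j)$ satisfies $\PP{\dG(X_j)\to0}\ge1-\eps$.
\end{dfn}

\begin{dfn}\label{dfn:uniform}
A policy is \emph{uniformly $\eps$-improbable goal reaching}, with certificate $\beta\in\KL$, if from every initial state $s$ its trajectory satisfies
\[
\PP{\dG(X_j)\le\beta(\dG(s),j)\text{ for all }j\ge0}\ge1-\eps .
\]
\end{dfn}

Of the class $\KL$ we use only that $\beta$ is nondecreasing in its first argument and decreases to zero in its second.

\section{PROPOSED APPROACH}

\subsection{Overview and Key Insight}

Suppose that interruptions stop at a fixed deadline. Let $\alpha$ be the probability that $\pi_a$, left alone, exceeds its overshoot bound by that deadline.
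\begin{itemize}
\item If no opportunity to interrupt arises, such an excursion is followed by a second attempt. Success has probability at least $(1-\eps)(1+\alpha)$.
\item If an opportunity does arise, we write off the excursions. By induction, success still has probability at least $(1-\eps)(1-\alpha)$.
\end{itemize}
After a fixed initial period the first case is at least as likely as the second, so the average is at least $1-\eps$.

\subsection{Action Selection Mechanism}

Multi-CALF draws independent uniform variables $U_0,U_1,\dots$ on $[0,1]$, independently of the noise in the actions and transitions. Step $k$, which leads from $S_k$ to $S_{k+1}$, uses $\pi_b$ if
\[
U_k<\rho_k(S_k)\,I_k ,
\]
and uses $\pi_a$ otherwise. Here $0\le\rho_k(s)\le\bar\rho_k\le1$ and $\sum_k\bar\rho_k<\infty$.

The indicator $I_k\in\{0,1\}$ compares the critics. Each critic $\hat v$ has a reference value $v^\dagger$, initially $\hat v(S_0)$. One sets $I_k=1$ when the ratio $(\hat v(S_k)-v^\dagger)/v^\dagger$ is strictly larger for $\vb$ than for $\va$. Afterwards $v^\dagger$ is reset to $\hat v(S_k)$ if $\hat v(S_k)-v^\dagger\ge\nu$, where $\nu>0$ is a parameter. The proofs use only that $I_k$ is determined by $S_0,\dots,S_k$.

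Call step $k$ \emph{open} if $U_k<\bar\rho_k$. The base policy acts only in open steps. Let $Q_t$ be the event that no step $k\ge t$ is open. Then
\[
q_t:=\PP{Q_t}=\prod_{k\ge t}(1-\bar\rho_k)\ge1-\sum_{k\ge t}\bar\rho_k ,
\]
so $q_t\uparrow1$. When $q_t>0$, conditioning on $Q_t$ affects only the variables $U_k$ with $k\ge t$. It leaves the process unchanged up to time $t$ and makes it follow $\pi_a$ afterwards.

\subsection{Theoretical Analysis}

Write $D_j:=\dG(S_j)$ along the Multi-CALF trajectory. The \emph{history at time $j$} consists of $S_0,\dots,S_j$ and $U_0,\dots,U_{j-1}$. Null sets are ignored throughout. We start with \cite[Theorem~1]{multicalf}.

\begin{theorem}[Basic Goal-Reaching]\label{thm:basic}
If $\pi_a$ is $\eps$-improbable goal reaching, then so is Multi-CALF.
\end{theorem}

\begin{proof}
Condition on $Q_t$ and apply Definition~\ref{dfn:basic} from $S_t$. This gives $\PP{D_j\to0}\ge(1-\eps)q_t$. Let $t\to\infty$.
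\end{proof}

The main result is \cite[Theorem~2]{multicalf}. There, formula \eqref{eq:law} below is asserted for $t=0$ as well. We prove that case when $q_0\le\eps$, and Section~\ref{sec:zero} shows that it is false otherwise.

\begin{theorem}[Uniform Goal-Reaching]\label{thm:main}
Let $d^\circ>0$. Run Multi-CALF from a state $s_0$ with $\dG(s_0)\le d^\circ$, with every $\rho_k$ vanishing on $\{s:\vb(s)<\vb(s_0)\}$. Suppose that:
\begin{enumerate}[label=(A\arabic*), leftmargin=2.7em]
\item the critic $\vb$ is continuous and its superlevel sets are bounded;
\item $\pi_a$ is uniformly $\eps$-improbable goal reaching, with certificate $\beta$.
\end{enumerate}
Let $d^*\in(0,d^\circ)$. Then there are positive constants $\delta=\delta(d^\circ)$ and $\tau_f=\tau_f(d^\circ,d^*)$, independent of $s_0$, and an almost surely finite random time $T\ge0$ with these properties:
\begin{enumerate}[label=(C\arabic*), leftmargin=2.7em]
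\item \emph{(Overshoot)}
\[
\PP{D_j\le\delta\text{ for all }j\ge0}\ge1-\eps .
\]
\item \emph{(Reaching time)}
\[
\PP{D_j\le d^*\text{ for all }j\ge T}\ge1-\eps .
\]
\item \emph{(Distribution)} For every integer $t\ge1$,
\begin{equation}\label{eq:law}
\PP{T\le t\,\tau_f}=\prod_{k\ge t}(1-\bar\rho_k),
\end{equation}
which tends to $1$ as $t\to\infty$. At index zero, $\PP{T=0}=\min\{q_0,\eps\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We choose the constants, prove one inequality, and read off the claims.

\textit{Step (i): Constants.}
Put
\[
F(x):=x+\sup\{\bar p(s,a):\dG(s)\le x,\ a\in\actions\},
\]
which is finite by compactness and upper semicontinuity. By \eqref{eq:step}, one step from distance at most $x$ ends at distance at most $F(x)$.

The base policy acts only where $\vb$ is at least its minimum over the compact set $\{\dG\le d^\circ\}$. By (A1), this region lies within some distance $r_0\ge d^\circ$ of $\G$. Choose $N\ge1$ with $q_N\ge\frac12$, and let $r:=F^N(r_0)$ be the $N$-fold iterate. Then
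\begin{equation}\label{eq:r}
D_j\le r\quad\text{if $j\le N$ or step $j-1$ uses $\pi_b$.}
\end{equation}
Set
\[
b:=r+\beta(r,0),\quad R:=F(b),\quad \delta:=R+\beta(R,0).
\]
Choose an integer $\tau\ge0$ with $\beta(R,\tau)\le d^*$, and let $\tau_f:=N+\tau$.

\textit{Step (ii): The inequality.}
We show that for every $t\ge N$,
\begin{equation}\label{eq:key}
\mathbb P\Bigl[\,\sup_{j\ge0}D_j\le\delta,\ \sup_{j\ge t+\tau}D_j\le d^*\Bigm|Q_t\Bigr]\ge1-\eps .
\end{equation}
Fix $t$ and condition on $Q_t$ throughout this step. For $u\le t$, let $E_u$ be the event that $D_j\le\delta$ for all $j\ge u$ and $D_j\le d^*$ for all $j\ge t+\tau$. We prove the following for $u=t,t-1,\dots,N$:
\begin{quote}
Given any history at time $u$ with $D_u\le r$, the event $E_u$ has probability at least $1-\eps$.
\end{quote}
By \eqref{eq:r}, the case $u=N$ gives \eqref{eq:key}.

Fix such a history. Generate a $\pi_a$-trajectory $(X_j)_{j\ge u}$ from $S_u$, independently of the $U_k$, and let the system follow it until $\pi_b$ is next used. Let $\sigma>u$ be the first time with $\dG(X_\sigma)>b$, and put $\alpha:=\PP{\sigma\le t}$. Which of the next two cases occurs is independent of $X$. For $u=t$ only the first occurs, and this starts the induction.

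\emph{Case 1: no step in $[u,t)$ is open.}
Then $S=X$ from time $u$ on, and each of the following events implies $E_u$:
\begin{itemize}
\item $\dG(X_{u+j})\le\beta(r,j)$ for all $j\ge0$;
\item $\sigma\le t$ and $\dG(X_{\sigma+j})\le\beta(R,j)$ for all $j\ge0$.
\end{itemize}
They are disjoint, since the first forces $\sigma=\infty$. By (A2), the first has probability at least $1-\eps$. Since $\dG(X_\sigma)\le F(b)=R$, (A2) and the strong Markov property give the second probability at least $\alpha(1-\eps)$. Hence $E_u$ has probability at least $(1-\eps)(1+\alpha)$ in this case.

\emph{Case 2: some step in $[u,t)$ is open.}
Let $\theta\in(u,t]$ be the time just after the next use of $\pi_b$, or $\theta=t$ if there is none. This is a stopping time. The history at $\theta$ reveals whether Case~2 holds, because either a base action has occurred or $U_u,\dots,U_{t-1}$ have all been seen.

With probability at least $1-\alpha$ we have $D_u,\dots,D_\theta\le b$, since this follows from $\sigma>t$ and \eqref{eq:r}. Given any such history at $\theta$, the event $E_u$ reduces to $E_\theta$, which has probability at least $1-\eps$. Indeed, if $\theta<t$, then $D_\theta\le r$ and the induction hypothesis applies. If $\theta=t$, then (A2) applies from $S_t$, with $D_t\le R$. Hence $E_u$ has probability at least $(1-\eps)(1-\alpha)$ in this case.

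Case~1 has probability $w\ge q_N\ge\frac12$. So $E_u$ has probability at least
\[
(1-\eps)\bigl(w(1+\alpha)+(1-w)(1-\alpha)\bigr)\ge1-\eps ,
\]
and the induction is complete.

\textit{Step (iii): The claims.}
Multiplying \eqref{eq:key} by $q_t$ and letting $t\to\infty$ gives (C1).

Let $H$ be the least integer $t\ge0$ such that $D_j\le d^*$ for all $j\ge t\tau_f$, with $H=\infty$ if there is none. Put $q'_0:=\min\{q_0,\eps\}$ and $q'_t:=q_t$ for $t\ge1$. Then
\[
h_t:=\PP{H\le t}\ge q'_t-\eps\qquad(t\ge0).
\]
This is trivial for $t=0$. For $t\ge1$, \eqref{eq:key} at time $\max\{t,N\}$ gives $h_t\ge(1-\eps)q_t$, because $\max\{t,N\}+\tau\le t\tau_f$.

It remains to match quantiles. Let $W$ be the value of
\[
\PP{H<n}+\PP{H=n,\ U_0\le x}
\]
at $(n,x)=(H,U_0)$. Since $U_0$ has no atoms, given $H=n$ the variable $W$ is uniform between $\PP{H<n}$ and $\PP{H\le n}$. Thus $W$ is uniform on $[0,1]$, and $W\le h_t$ implies $H\le t$. The fractional part $W'$ of $W+\eps$ is also uniform. Define
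\[
K:=\min\{t\ge0:W'\le q'_t\},\qquad T:=K\tau_f .
\]
Since $q'_t\uparrow1$, the time $T$ is finite and satisfies (C3). With probability $1-\eps$ we have $W<1-\eps$, and then $W=W'-\eps\le q'_K-\eps\le h_K$, so that $H\le K$. This is (C2).
\end{proof}

Inequality \eqref{eq:key} also gives a guarantee that does not mention $T$. For $t\ge N$, with probability at least $(1-\eps)q_t$, the trajectory both respects the overshoot bound and settles by the deterministic time $t+\tau$.

The corollary of \cite{multicalf} for geometric schedules concerns only $t\ge1$, and it follows by the same computation as there.

\begin{corollary}
Let $\bar\rho_k=\lambda^kp_{\mathrm{relax}}$, where $0<\lambda<1$ and $0\le p_{\mathrm{relax}}\le1$. For $t\ge1$,
\[
\PP{T\le t\,\tau_f}\ge\exp\Bigl(-\frac{\bar\rho_t}{(1-\lambda)(1-\bar\rho_t)}\Bigr).
\]
\end{corollary}

\begin{proof}
Since $1-x\ge e^{-x/(1-x)}$ on $[0,1)$, the $k$th factor in \eqref{eq:law} is at least $\exp(-\bar\rho_k/(1-\bar\rho_t))$. Multiply over $k\ge t$.
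\end{proof}

\section{EXAMPLES}

The proof above does not depend on this section. The two examples justify the points at which we depart from \cite{multicalf}.

\subsection{The Distribution Formula at Index Zero}\label{sec:zero}

In any system, take $d^*<\dG(s_0)\le d^\circ$. The event in (C2) fails whenever $T=0$, so (C2) forces $\PP{T=0}\le\eps$. At $t=0$, formula \eqref{eq:law} reads $\PP{T=0}=q_0$. It is therefore incompatible with (C2) when $q_0>\eps$, for instance when all $\bar\rho_k$ vanish. Together with Theorem~\ref{thm:main}, this shows that the printed statement holds for all admissible initial states exactly when $q_0\le\eps$.

\subsection{Dependence of the Reaching Time on the Trajectory}

The theorem asks for a random time with a prescribed law. Ours depends on the trajectory, while the one proposed in \cite{multicalf} is a function of the $U_k$ alone. We show that no time of the latter kind works in general. Take $\eps=\frac13$, $d^\circ=1$ and $d^*=\frac12$.

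\emph{Dynamics.}
For each $n\ge2$, introduce a label $o_n$ of level $0$, a label $y_n$ of level $1$, and labels $(n,k)$, $0\le k\le n^2$, of level $\min\{n,\max\{0,k-n\}\}$. Under $\pi_a$:
\begin{itemize}
\item for $k<n^2$, the label $(n,k)$ moves to $(n,k+1)$, except that for $n\le k<2n$ it moves instead to $o_n$ with probability $\frac23$;
\item $(n,n^2)$ and $o_n$ move to $o_n$, and $y_n$ moves to $(n^2,0)$.
\end{itemize}
The policy $\pi_b$ uses a second action, which sends $o_n$ to $y_n$ and otherwise has the same effect.

To obtain transition densities, let $\states=\R^2$ with the Euclidean norm and $\G=[-1,1]^2$. Give the labels disjoint cells of positive area, and draw each new state uniformly from the cell of the new label. Place the cells of level $0$ in $\G$, with the $o$-cells inside the disc $\|s\|<\frac12$ and the others outside it. Place the cells of level $\ell\ge1$ in $\{\ell\le\dG<\ell+1\}$. Points in no cell move to $o_2$.

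Then \eqref{eq:step} holds with $\bar p(s,a)=\dG(s)+4$. From distance $d$, with probability at least $\frac23$, the policy $\pi_a$ stays within distance $2d$ and is in $\G$ at all times $j>d^2$. So (A2) holds with $\beta(d,j)=2d\,e^{d^2-j}$.

\emph{Switching.}
Let $n_1=2$ and $n_{i+1}=4^{n_i}$. Put $\bar\rho_{2n_i}=1/n_i$, and $\bar\rho_k=0$ for all other $k$. Let $\rho_k=\bar\rho_k$ on the $o$-cells and $\rho_k=0$ elsewhere. Take $\vb(s)=e^{-\|s\|}$, $\va\equiv1$ and $\nu=1$, so that the reference values never change. For $s_0$ in a cell $(n,0)$, all hypotheses of Theorem~\ref{thm:main} hold. Moreover, $\pi_b$ acts exactly in the open steps that start in an $o$-cell.

\emph{Failure of (C2).}
Fix any $\tau_f$ and start in the cell $(n,0)$, where $n=n_i$ is so large that $(2n_{i-1}+1)\tau_f\le n$ and $(2n+1)\tau_f\le n^2$. Suppose that $T$ is a function of the $U_k$ satisfying \eqref{eq:law} for $t\ge1$. With $\eta:=\sum_{m>i}1/n_m\le2\cdot4^{-n}$, we get
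\[
\PP{T>n}\le\tfrac1n+\eta,\qquad \PP{T>n^2}\le\eta .
\]
Let $O$ be the event that step $2n$ is open, so $\PP{O}=\frac1n$. Let $f$ be the probability, given all the $U_k$, that $D_j>d^*$ for some $j\ge T$.
\begin{itemize}
\item If $T\le n$, then $f\ge\frac13$, because the level at time $n+1$ is $1$ with probability $\frac13$.
\item If $O$ occurs and $T\le n^2$, then $f\ge3^{-n}+\frac13(1-3^{-n})=:c$. Indeed, with probability $3^{-n}$ the system is at level $n$ from time $2n$ to time $n^2$. Otherwise it is in $o_n$ at time $2n$, passes through $y_n$ to $(n^2,0)$, and leaves $\G$ after time $n^2$ with probability at least $\frac13$.
\item If $O$ occurs and $T\le n$, then $f=1$, because the level is positive at time $2n$ or $2n+1$.
\end{itemize}
Since $\frac13+c\le1$, these bounds combine to
\[
f\ge\tfrac13\,\mathbf 1\{T\le n\}+c\,\mathbf 1\{O,\ T\le n^2\}.
\]
Taking expectations,
\[
\mathbb E[f]\ge\tfrac13\bigl(1-\tfrac1n\bigr)+\tfrac cn-\eta
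\ge\tfrac13+\tfrac{2}{3n}\,3^{-n}-2\cdot4^{-n}.
\]
For large $n$ this exceeds $\eps$, so (C2) fails.

\section{CONCLUSION}

The uniform guarantees of Multi-CALF follow from inequality \eqref{eq:key}, whose proof balances a factor $1+\alpha$ against a factor $1-\alpha$. This gives:
\begin{itemize}
\item the overshoot and reaching-time bounds at confidence $1-\eps$, with constants uniform in the initial state;
\item the stated law of the reaching time at every positive index, and at index zero whenever that is possible;
\item the same guarantees for any switching indicator determined by the states seen so far.
\end{itemize}
The argument uses that base actions occur only in open steps. It therefore does not cover CALF-Wrapper \cite{wrapper}, where a critic improvement can trigger a base action at any time.

\begin{thebibliography}{9}

\bibitem{calf}
P.~Osinenko et al., ``Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024.

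\bibitem{multicalf}
G.~Malaniya, A.~Bolychev, G.~Yaremenko, A.~Krasnaya, and P.~Osinenko, ``Multi-CALF: A policy combination approach with statistical guarantees,'' arXiv:2505.12350, 2025.

\bibitem{wrapper}
A.~Bolychev, G.~Malaniya, G.~Yaremenko, A.~Krasnaya, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2505.12354, 2025.

\bibitem{agency}
A.~Bolychev, G.~Malaniya, S.~Ibrahim, and P.~Osinenko, ``An agency-transferring model-free policy enhancement technique,'' arXiv:2606.09825, 2026.

\bibitem{journal}
G.~Malaniya, A.~Bolychev, and P.~Osinenko, ``A universal policy wrapper with guarantees,'' arXiv:2611.02888, 2026, accepted in \emph{IEEE Access}.

\bibitem{transform}
L.~R\"uschendorf, ``On the distributional transform, Sklar's theorem, and the empirical copula process,'' \emph{J. Statist. Plann. Inference}, vol.~139, pp.~3921--3927, 2009.

\bibitem{sums}
L.~R\"uschendorf, ``Random variables with maximum sums,'' \emph{Adv. Appl. Probab.}, vol.~14, pp.~623--632, 1982.

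\end{thebibliography}

\end{document}
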